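# A Sharp Noise Threshold for Tree-Based Schrödinger Bridges, with Applications to Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two strongly log-concave marginals, the Schrödinger bridge has three dimension-free properties at every noise level: bounded Hessians of the potentials, a Poincaré inequality, and exponential convergence of Iterative Proportional Fitting (IPF). We determine when they survive on trees. On a star with $K$ leaves, time horizon $T$ and $\alpha$-strongly log-concave marginals on $\mathbb R^d$, all three hold if $\alpha T>1-2/K$. If $\alpha T<1-2/K$, the first two admit no uniform constant, even for $K$ copies of one nearly Gaussian measure on the line. The third holds for every $K$ if and only if $\alpha T\ge1$. Below that value, halving the error can take $\Omega(\sqrt d)$ cycles. Finally, the unregularized Wasserstein barycenter of four well-conditioned log-concave measures can split into two clusters at distance of order $\sqrt d$. Caffarelli's contraction theorem therefore does not extend to barycenters.

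## 1 Introduction

Diffusion-based solvers for entropic optimal transport are designed for high dimension, and with two marginals there is a theory to match. Caffarelli's theorem [2] bounds the Lipschitz constant of the optimal map between well-conditioned log-concave measures, independently of the dimension. Entropic versions bound the Hessians of the Schrödinger potentials [4, 11], and such bounds give dimension-free exponential convergence of IPF at every noise level [5].

Noble, De Bortoli, Doucet and Durmus [15] extended these solvers to trees. Their algorithm, TreeDSB, approximates the multi-marginal IPF (mIPF), and on a star it computes a regularized Wasserstein barycenter. They prove qualitative convergence under an assumption on the iterates and leave rates for the unbounded quadratic cost open. They also note that their bounds on the potentials degenerate with three or more leaves, and that the algorithm loses stability at small noise.

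**Motivations and contributions.** We ask whether the dimension-free theory extends to trees. The answer is a phase transition that is absent for two leaves.

- Under an explicit spectral condition on the tree, the theory extends (Theorems 1 and 3). On a star the condition is $\alpha T>1-2/K$.
- For every $K\ge3$, this threshold is sharp for the Hessian bound and for the Poincaré inequality (Theorem 2).
- Its limit $\alpha T=1$ as $K\to\infty$ is sharp for dimension-free convergence of mIPF (Theorem 4).
- For every $K\ge4$, concentration also fails for the unregularized barycenter (Theorem 5).

**Notation.** For $0<\alpha<\beta\le\infty$, let $\mathcal C_d(\alpha,\beta)$ be the set of probability measures $e^{-V}dx$ with $V:\mathbb R^d\to\mathbb R$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ in the sense of distributions. The Poincaré constant $C_P(\nu)$ is the least $C$ such that $\mathrm{Var}_\nu f\le C\int|\nabla f|^2d\nu$ for all Lipschitz $f$. We say that $\nu$ satisfies $\mathrm T_2(C)$ if $W_2^2(\cdot,\nu)\le2C\,\mathrm{KL}(\cdot|\nu)$. This inequality implies $C_P(\nu)\le C$ and passes to products and Lipschitz images. Measures in $\mathcal C_d(\alpha,\infty)$ satisfy it, and the log-Sobolev inequality, with constant $1/\alpha$ [16].

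The total correlation of $X=(X_1,\dots,X_K)\sim\pi$ is $\mathrm{TC}(X)=\mathrm{KL}(\pi|\otimes_i\pi_i)$. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$. We set $\operatorname{sign}0=1$. Constants $c,C>0$ may change from line to line.

## 2 Background and setting

**Tree Schrödinger bridges.** Consider a finite tree with leaves $1,\dots,K$. Each edge carries a Brownian motion in $\mathbb R^d$, run for a given time. The tree Schrödinger bridge of [15] is the law closest in relative entropy to this reference, rooted at a leaf, among those with leaf marginals $\mu_i=e^{-V_i}dx$. All marginals here are strongly log-concave.

Given the leaves, the solution and the mIPF iterates keep the Gaussian law of the reference. Each inner vertex is a convex combination of the leaves plus isotropic Gaussian noise independent of them. Integrating out the inner vertices leaves the problem

$$\pi^\star=\operatorname{argmin}\{\mathrm{TC}(X)-\mathbb E\,b(X):X_i\sim\mu_i\},\qquad b(x)=\sum_{i<j}a_{ij}\langle x_i,x_j\rangle. \tag{1}$$

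The symmetric matrix $A=(a_{ij})$ has zero diagonal and depends only on the tree and its time horizons.

**Potentials and mIPF.** A *scaling* is a probability measure $\pi=\exp(b-\sum_iu_i(x_i))\,\mu_1\otimes\dots\otimes\mu_K$ with real-valued potentials $u_i$. The solution $\pi^\star$ is unique and is a scaling [15, Proposition 3]. Conversely, a scaling with integrable potentials and marginals $\mu_i$ equals $\pi^\star$. For a scaling, set

$$\hat u_i(x_i)=\log\int e^{\,b(x)-\sum_{j\ne i}u_j(x_j)}\prod_{j\ne i}\mu_j(dx_j).$$

This log-Laplace transform is convex and finite almost everywhere, hence finite and smooth everywhere. Its gradient is $\mathbb E_\pi[\sum_ja_{ij}X_j\mid X_i=x_i]$.

An mIPF step replaces $u_i$ by $\hat u_i$, and a *cycle* does so for $i=1,\dots,K$. The potentials of $\pi^\star$ satisfy $u_i=\hat u_i$, so they are convex. For the iterates $\pi^n$, put $\mathcal E_n=\mathrm{KL}(\pi^\star|\pi^n)$. The chain rule gives

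$$\mathcal E_n=\mathcal E_{n+1}+\mathrm{KL}(\pi^{n+1}|\pi^n). \tag{2}$$

The *halving time* $N_{1/2}$ is the least $N\ge1$ such that $\mathcal E_{NK}\le\mathcal E_0/2$ for every initial scaling.

**Star-shaped trees.** On a star whose edges all have horizon $T$, we have $a_{ij}=a=1/(KT)$. The central vertex is
$$Y=\bar X+\sqrt{T/K}\,\Gamma,$$
where $\bar X$ is the average of the leaves and $\Gamma$ is an independent standard Gaussian vector. We call the law $\nu$ of $Y$ the *barycenter*. The joint law of $(Y,X)$ is proportional to

$$e^{-K|y|^2/2T}dy\,\prod_i e^{\langle x_i,y\rangle/T-a|x_i|^2/2-u_i(x_i)}\mu_i(dx_i). \tag{3}$$

Problem (1) amounts to minimizing

$$\mathcal F(X)=\tfrac12\,\mathbb E\sum_i|X_i-\bar X|^2+T\,\mathrm{TC}(X).$$

For $T=0$ we drop the last term, and $\nu$ is the unique Wasserstein barycenter [1]. With edge weights $1/K$, the regularization parameter of [15] is $\varepsilon=2T/K$.

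## 3 Regularity of tree Schrödinger bridges

Our positive results hold on any tree under the following assumption.

**A1.** Each $\mu_i$ belongs to $\mathcal C_d(\alpha_i,\infty)$, and there is $\lambda>0$ such that every principal submatrix of size $K-1$ of $\operatorname{diag}(\alpha_i)-A$ is at least $\lambda I$.

For $K=2$, the matrix condition always holds. On a star with $\alpha_i=\alpha$, the best constant is $\lambda=\alpha-(K-2)a$, so the condition reads

$$\alpha T>1-\frac2K,\qquad\text{that is,}\qquad \varepsilon>\frac{2(K-2)}{\alpha K^2}.$$

**Theorem 1.** *Assume A1. Then the potentials of $\pi^\star$ satisfy $0\preceq\nabla^2u_i\preceq(\|A\|^2/\lambda)I$. Moreover, $\pi^\star$ and the law of each vertex satisfy $\mathrm T_2(C)$, where $C$ depends only on the tree, its horizons and $\lambda$.*

The proof of Theorem 1 is short and uses no upper bound on $\nabla^2V_i$. Nevertheless its threshold cannot be improved, however close to Gaussian the marginals are.

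**Theorem 2.** *Consider a star with $K\ge3$ and $0<\alpha T<1-2/K$, and let $\beta>\alpha$. There exist $c>0$ and measures $\mu^h\in\mathcal C_1(\alpha,\beta)$, for small $h>0$, such that the bridge with $\mu_1=\dots=\mu_K=\mu^h$ satisfies*

$$C_P(\nu^h)\ge e^{c/h^2},\qquad \lim_{h\to0}\ \sup_x u_h''(x)=\infty.$$

*Here $\nu^h$ is the barycenter and $u_h$ is the common potential.*

The drift that TreeDSB must learn when leaving a leaf is $\nabla u_i(x)-(K-1)ax$, so its Lipschitz constant is also unbounded over the class.

The threshold has a heuristic explanation. Let $\rho$ be the correlation between two leaves in the Gaussian solution. Far from the origin, a perturbation $f$ of the potential satisfies $f(x)\approx-(K-1)f(\rho x)$. Its second derivative is thus multiplied by $-(K-1)\rho^2$ from one spatial scale to the next. This factor exceeds one in modulus exactly when $\alpha T<1-2/K$.

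## 4 Dimension dependence of mIPF

Under A1 we obtain a rate of the kind requested in [15].

**Theorem 3.** *Assume A1. There is $\theta<1$, depending only on $K$, $\|A\|$ and $\lambda$, such that for every initial scaling and every $q\ge1$,*

$$\mathrm{KL}(\pi^\star|\pi^{qK})\le\theta^{\,q-1}\,\mathrm{KL}(\pi^\star|\pi^0).$$

The obstruction at lower noise is the coexistence of two phases. We call a measure on $\mathbb R^d$ *$c$-split* if there are two sets at distance at least $c\sqrt d$, each of mass at least $\frac12-e^{-cd}$. Testing a function that is constant near each set shows that its Poincaré constant is exponentially large in $d$.

**Theorem 4.** *Let $0<\alpha T<1$. There exist $K$, $\beta<\infty$ and $c>0$ with the following property. For infinitely many $d$, there are $\mu_1,\dots,\mu_K\in\mathcal C_d(\alpha,\beta)$ such that, on the star with horizon $T$, the barycenter is $c$-split and $N_{1/2}\ge c\sqrt d$.*

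By Theorems 3 and 4, mIPF on stars with $\alpha$-strongly log-concave marginals has a dimension-free halving time for each $K$ if and only if $\alpha T\ge1$.

## 5 Application to Wasserstein barycenters

The examples behind Theorems 2 and 4 rely on the regularization. A different construction works without it, and with only four leaves.

**Theorem 5.** *Let $K\ge4$ and $\alpha>0$. There exist $\beta<\infty$ and $T_0,c>0$ with the following property. For infinitely many $d$, there are $\mu_1,\dots,\mu_K\in\mathcal C_d(\alpha,\beta)$ whose barycenter is $c$-split for every $T\in[0,T_0]$. For $T\in(0,T_0]$, we also have $N_{1/2}\ge c\sqrt d$.*

For two measures in $\mathcal C_d(\alpha,\beta)$, Caffarelli's theorem makes the Wasserstein barycenter a $\sqrt{\beta/\alpha}$-Lipschitz image of either one. For the measures of Theorem 5, every map sending a marginal to the barycenter has Lipschitz constant at least $\sqrt{\alpha C_P(\nu)}$, which is exponential in $d$.

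## 6 Related work

**Convergence of IPF.** For two marginals, exponential rates with unbounded costs were obtained in [5, 7, 8]. The closest work is that of Chiarini, Conforti, Greco and Tamanini [5], who combine semiconcavity with Talagrand's inequality. Lemma 7 below is a multi-marginal variant of their stability estimate, and uses the shadow construction of Eckstein and Nutz [10]. Bounding Hessians through conditional covariances follows Chewi and Pooladian [4]. For several marginals and bounded costs, convergence is due to Di Marino and Gerolin [9] and the linear rate to Carlier [3]. Tree-structured bridges were introduced in the discrete setting in [12], and another dynamic solver is given in [14].

**Wasserstein barycenters.** Existence, uniqueness and the multi-marginal formulation are due to Agueh and Carlier [1]. The regularized barycenter considered here belongs to Chizat's doubly regularized family [6]. Santambrogio and Wang [17] showed that displacement interpolation need not preserve convexity of supports, so log-concavity itself is not inherited. Classes preserved on the line are studied in [19]. Our results concern the weaker property of concentration, which two well-conditioned marginals do pass on.

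## 7 Discussion

The dimension-free theory of Schrödinger bridges extends to stars above an explicit noise level and breaks down below it. We leave open the equality case $\alpha T=1-2/K$, the sharpness of A1 on other trees, and Theorem 5 for $K=3$. The exact threshold for the halving time at fixed $K$ is also open. Our lower bounds on mIPF concern exact iterates and the worst initial scaling, which need not be the Brownian initialization of [15].

## Appendix organization

Appendix A proves the positive results. Appendix B builds the one-dimensional example, and Appendix C builds the two high-dimensional examples.

Throughout, the *shadow* of $X$ on a new family of marginals is obtained by applying an optimal transport kernel to each $X_i$ independently [10]. By data processing, this does not increase the total correlation.

## A Proofs of Theorems 1 and 3

**Lemma 6.** *Assume A1, let $\pi$ be a scaling with convex potentials, and set $L=\|A\|^2/\lambda$. For each $i$, the law $\pi_x$ of the other leaves given $X_i=x$ is $\lambda$-strongly log-concave, and $0\preceq\nabla^2\hat u_i\preceq LI$. If $\pi_i=\mu_i$ for some $i$, then $\pi$ satisfies $\mathrm T_2\big((2+2L/\lambda)/\lambda\big)$.*

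*Proof.* Each $V_j+u_j$ is $\alpha_j$-strongly convex, so A1 gives the first claim. The Poincaré inequality for $\pi_x$ then bounds $\nabla^2\hat u_i(x)=\mathrm{Cov}_{\pi_x}(\sum_ja_{ij}X_j)$ by $LI$.

The quantity $\mathrm{KL}(\pi_{x'}|\pi_x)$ is a Bregman divergence of $\hat u_i$, hence at most $L|x-x'|^2/2$. Therefore $W_2^2(\pi_{x'},\pi_x)\le(L/\lambda)|x-x'|^2$. Given a probability measure $\gamma$, couple $\gamma_i$ with $\mu_i$ optimally, and then couple the conditional laws optimally. This gives

$$W_2^2(\gamma,\pi)\le\Big(1+\frac{2L}\lambda\Big)W_2^2(\gamma_i,\mu_i)+\frac4\lambda\int\mathrm{KL}(\gamma_x|\pi_x)\,\gamma_i(dx).$$

We conclude using $\mathrm T_2(1/\alpha_i)$ for $\mu_i$, the bound $\alpha_i\ge\lambda$ and the chain rule. ∎

*Proof of Theorem 1.* Apply Lemma 6 to $\pi^\star$. Each inner vertex is a Lipschitz image of the leaves and an independent Gaussian vector. ∎

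The next lemma does not need A1.

**Lemma 7.** *Let $\pi$ be a scaling with finite second moment whose potentials have $L$-Lipschitz gradients. With $w_i=W_2(\pi_i,\mu_i)$,*

$$\mathrm{KL}(\pi^\star|\pi)\le\sum_i\|\nabla u_i-\nabla\hat u_i\|_{L^2(\pi_i)}\,w_i+\frac{L+\|A\|}2\sum_iw_i^2.$$

*Proof.* Let $X\sim\pi$ and let $X+Z$ be its shadow on $(\mu_i)$. By Brenier's theorem, $Z_i$ is a function of $X_i$. Optimality in (1) gives

$$\mathrm{KL}(\pi^\star|\pi)\le\mathrm{TC}(X)-\mathbb E\,b(X+Z)+\sum_i\mathbb E\,u_i(X_i+Z_i).$$

We also have
$$\mathrm{TC}(X)\le\mathrm{KL}(\pi|\otimes_i\mu_i)=\mathbb E\,b(X)-\sum_i\mathbb E\,u_i(X_i),$$
$$\mathbb E[b(X+Z)-b(X)]=\sum_i\mathbb E\langle\nabla\hat u_i(X_i),Z_i\rangle+\mathbb E\,b(Z).$$
It remains to expand $u_i$ to second order and use $|b(Z)|\le\|A\||Z|^2/2$. ∎

*Proof of Theorem 3.* Constants depend only on $K,\|A\|,\lambda$, and we may assume $\mathcal E_0<\infty$. For $k\ge K$, the iterate $\pi^k$ has convex potentials and one correct marginal, so Lemma 6 applies. Fix $n\ge2K$ and put $\Delta=\mathcal E_{n-K}-\mathcal E_n$. By (2), Talagrand's inequality and the triangle inequality,

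$$W_2(\pi^k,\pi^n)\le C\sqrt\Delta,\qquad n-K\le k\le n.$$

Let $m\in(n-K,n]$ be the last step that updated leaf $i$. Then $\pi^m_i=\mu_i$ and $u_i^n=\hat u_i^m$. In particular, $W_2(\pi_i^n,\mu_i)\le C\sqrt\Delta$ and $\nabla u_i^n$ is $L$-Lipschitz.

For $m\le k<n$, let $g_k=\nabla\hat u_i^{k+1}-\nabla\hat u_i^k$. This is a difference of conditional means, so Talagrand's inequality for $\pi_x^k$ gives $|g_k(x)|^2\le2L\,\mathrm{KL}(\pi_x^{k+1}|\pi_x^k)$. Hence $\|g_k\|^2_{L^2(\pi_i^{k+1})}\le2L\Delta$. Since $g_k$ is $L$-Lipschitz,

$$\|g_k\|_{L^2(\pi_i^n)}\le\sqrt{2L\Delta}+L\,W_2(\pi^{k+1},\pi^n)\le C\sqrt\Delta.$$

Summing over $k$ bounds $\|\nabla u_i^n-\nabla\hat u_i^n\|_{L^2(\pi_i^n)}$ by $C\sqrt\Delta$. Lemma 7 now gives $\mathcal E_n\le C(\mathcal E_{n-K}-\mathcal E_n)$. Take $\theta=C/(1+C)$. ∎

## B Proof of Theorem 2

Rescale space so that $a=1$, and put $k=K-1$. The hypothesis becomes $\alpha<k-1$, and $Y=\bar X+\Gamma/K$. Fix $\kappa$ with $\alpha<\kappa<\min(\beta,k-1)$ and set $s=k-1-\kappa>0$.

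We first solve a large-deviation version of the Schrödinger system on an interval. We then show that the true potentials converge to this solution.

**Step 1: the profile.** For small $\tau>0$, define $(x_n)_{n\le2}$ by

$$x_{-1}=1-\tau,\qquad x_0=1,\qquad x_{n+1}=kx_{n-1}-sx_n.$$

Then $x_1-x_0=\kappa-k\tau>0$, whereas $x_2-x_1=k\tau-s(\kappa-k\tau)<0$. The backward recursion $x_{n-1}=(x_{n+1}+sx_n)/k$ has positive coefficients, so $0<x_{n-1}<x_n$ for all $n\le1$.

The characteristic roots are $r>1$ and $-(r+s)$, where $r^2+sr=k$. By positivity, $x_n\sim Cr^n$ as $n\to-\infty$, with $C>0$.

Fix a large integer $N$ and define two continuous functions on $[0,x_1]$:

- $Z$ interpolates linearly between $Z(0)=0$ and the values $Z(x_n)=x_{n-1}$ for $-N\le n\le1$;
- $G=Z^{-1}$ on $[0,x_0]$, and $G$ is affine on $[x_0,x_1]$ with $G(x_1)=x_2$.

Define $U$ and $V$, vanishing at zero, by

$$U'(x)=kZ(x),\qquad V'(x)=G(x)+(k-1)x-kZ(x).$$

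The recursion gives $V'(x)=\kappa x$ on $[x_{-N},x_1]$. Extend $V'$ by this formula beyond $x_1$, and make $V$ even. On $[0,x_{-N}]$, the slopes of $V'$ tend to $r+k-1-k/r=\kappa$ as $N\to\infty$. We fix $N$ so that $\alpha\le V''\le\beta$, and take

$$\mu^h(dx)\propto e^{-V(hx)/h^2}dx.$$

For a function $f$, write $\Phi_f(x,z)=kxz+\binom k2z^2-kV(z)-kf(z)$. Then $\partial_z\Phi_U=k(x-G(z))$, and differentiation shows that $\Phi_U(x,Z(x))=U(x)$.

The function $G$ decreases on $[x_0,x_1]$ and has a fixed point $p\in(x_0,x_1)$. For $0<x\le p$, we have $G<x$ on $[0,Z(x))$ and $G>x$ on the nonempty interval $(Z(x),x)$. For $x$ slightly above $p$, the maximum of $\Phi_U(x,\cdot)$ on $[0,x]$ is attained at $Z(x)$ or at $x$, and continuity excludes $x$. Thus there is $m\in(p,x_1)$ such that

$$U(x)=\max_{0\le z\le x}\Phi_U(x,z)>\Phi_U(x,x)\quad\text{for }0<x\le m. \tag{4}$$

Note that $G(z)<z$ on $(p,m)$.

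**Step 2: the large-deviation limit.** By uniqueness and symmetry, the leaves share an even convex potential $u_h$. Since $X_1$ and $X_2$ have the same law, for $x\ge0$,

$$0\le u_h'(x)\le k\,\mathbb E[X_2\mid X_1>x]\le k\,\mathbb E[X_1\mid X_1>x]\le k(x+\alpha^{-1/2}).$$

The last inequality uses strong log-concavity. Hence the functions $U_h(x)=h^2(u_h(x/h)-u_h(0))$ are locally equi-Lipschitz. From any sequence $h\to0$, extract a subsequence along which $U_h\to U_0$ locally uniformly.

The density of $hX$ is $c_he^{-I_h/h^2}$, where $I_h$ converges locally uniformly to

$$I(x)=\sum_i(V+U_0)(x_i)-b(x).$$

Since $hX\to0$ in probability and $I(0)=0$, we have $h^2\log c_h\to0$. The marginals give exponential tightness. So $hX$ satisfies a large deviation principle with speed $h^{-2}$ and good rate function $I$. The contraction principle yields

$$V(x)=\min_{z\in\mathbb R^k}I(x,z),\qquad I(x_1,\dots,x_K)\ge\max_iV(x_i).$$

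For fixed $\sum_jz_j$, the function $I(x,\cdot)$ is strictly convex and symmetric, so every minimizer has equal coordinates $z$. The second relation gives $|z|\le|x|$. For $x\ge0$, replacing $z$ by $|z|$ cannot increase $I$. Therefore

$$U_0(x)=\max_{0\le z\le x}\Phi_{U_0}(x,z),\qquad x\ge0. \tag{5}$$

**Step 3: identification near zero.** Near zero, $Z(x)=\rho x$ with $0<\rho<1$, and $V(x)=\kappa'x^2/2$ with $\kappa'=1/\rho+k-1-k\rho$. Consider

$$\pi^{\mathrm G}(dx)\propto\exp\Big(b(x)-\tfrac12(1/\rho+k-1)|x|^2\Big)dx.$$

This is a nondegenerate Gaussian law with marginals $\gamma=\mathrm N(0,1/\kappa')$. Regarded as a scaling for $\mu^h$, its potentials have Lipschitz derivatives uniformly in $h$, and

$$u'(x)-\hat u'(x)=\kappa'x-V'(hx)/h.$$

This function vanishes for $|x|\le c/h$ and is bounded by $C|x|$, so its $L^2(\gamma)$ norm is at most $e^{-c/h^2}$. The log-Sobolev and Talagrand inequalities for $\mu^h$ bound $W_2(\gamma,\mu^h)$ by $1/\alpha$ times that norm. Lemma 7 and Pinsker's inequality now give
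$$\|\pi^\star-\pi^{\mathrm G}\|_{\mathrm{TV}}\le e^{-c/h^2}.$$
The two rate functions therefore coincide wherever the Gaussian one is less than $c$. Evaluating them at $(x,0,\dots,0)$ shows that $U_0=U$ near zero.

**Step 4: continuation.** Suppose that $U_0=U$ on $[0,t]$ with $0<t<m$. By (4), $\Phi_f(t,t)<f(t)$ for both $f=U$ and $f=U_0$. By continuity, for $x$ slightly above $t$, neither maximum in (4) and (5) is attained in $[t,x]$. Both are thus maxima of the same function over $[0,t]$, and $U_0(x)=U(x)$. It follows that $U_0=U$ on $[0,m]$, for every subsequential limit.

**Step 5: the Poincaré constant.** Put $J(z)=I(z,\dots,z)$. On $(0,m)$ we have $J'(z)=K(G(z)-z)$. By contraction and convexity at fixed $\bar x$, the rate function of $hY$ is

$$R(y)=\min_z\{J(z)+K^2(y-z)^2/2\}.$$

The expression in braces is strictly convex in $z$, because $J(z)+K^2z^2/2=K(V+U_0)(z)+Kz^2/2$. Each $z\in(0,m)$ is thus the minimizer for $y=z+(G(z)-z)/K$. This value of $y$ increases strictly with $z$, and $R'(y)=J'(z)$. Consequently $R$ decreases strictly on an interval $[p,p']$, where it does not depend on the subsequence.

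Fix $p''\in(p,p')$. For all small $h$,

$$\mathbb P(p\le hY\le p'')\le e^{-c/h^2}\,\mathbb P(hY\ge p'').$$

Let $f$ equal $0$ below $p/h$ and $1$ above $p''/h$, and be affine in between. Since $Y$ is symmetric, $\mathrm{Var}f(Y)\ge\frac12\mathbb P(hY\ge p'')$. Also $\mathbb E f'(Y)^2\le Ch^2\,\mathbb P(p\le hY\le p'')$. This proves the first claim.

**Step 6: the Hessian.** Suppose that $\sup u_h''$ stays bounded along a subsequence. Then $U_0'$ is Lipschitz, and so is $G_0(z)=V'(z)+U_0'(z)-(k-1)z$. At a minimizer from Step 2, the nonnegative function $I(x,z)-V(x)$ vanishes. Its first-order conditions give

$$z(x)=U_0'(x)/k,\qquad G_0(z(x))=x.$$

Thus $z(\cdot)$ is a continuous increasing bijection of $[0,\infty)$, and $G_0$ is increasing. This contradicts $G_0=G$ on $(x_0,m)$. ∎

## C Proofs of Theorems 4 and 5

### C.1 Two general lemmas

Both constructions start from $\alpha$-strongly log-concave measures $\tilde\mu_i$ on subspaces $\mathsf L_i\subset\mathbb R^d$, with second moments $O(d)$. For small $\omega>0$, we thicken them to

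$$\mu_i=\tilde\mu_i\otimes\mathrm N(0,\omega^2I)\quad\text{on }\mathsf L_i\oplus\mathsf L_i^\perp. \tag{6}$$

Let $(Y,X)$ be the solution for these marginals. Call a Borel set $B$ *admissible* if $\nu(B)\ge e^{-\omega^2d}$, and write $\mathbb E_B$ for expectation given $Y\in B$. The first lemma says that even such rare conditionings are nearly optimal.

**Lemma 8.** *Let $T\ge0$, $d\ge1/\omega$, and let $B$ be admissible. Under the conditioned law, the shadow $X'$ of $X$ on $(\tilde\mu_i)$ satisfies*

$$\mathbb E_B|X-X'|^2\le C\omega^2d,\qquad \mathcal F(X')\le\mathcal F(\tilde X)+C\omega d$$

*for every coupling $\tilde X$ of $(\tilde\mu_i)$. Here $C$ depends only on $K$, $\alpha$, the moment bound and an upper bound on $T$. Moreover, $\mathbb E_B|Y-\bar X|^2\le6Td/K$.*

*Proof.* Conditioning has relative entropy at most $\omega^2d$. Talagrand's inequality for each $\mu_i$ gives the first bound, and for $\Gamma$ it gives the last one.

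Write $\pi^\star=p\gamma+(1-p)\gamma^c$, where $p=\nu(B)$ and $\gamma$ is the conditioned law of $X$. If $\gamma'$ has the same marginals as $\gamma$, then $p\gamma'+(1-p)\gamma^c$ is feasible. The functional $\mathrm{KL}(\cdot|\otimes_i\mu_i)$ is convex. On a two-component mixture, it falls short of the weighted average by at most the binary entropy, which is at most $p\log(e/p)$. Optimality of $\pi^\star$ therefore gives

$$\mathcal F(\gamma)\le\mathcal F(\gamma')+T(\omega^2d+1).$$

Take for $\gamma'$ the shadow of $\tilde X$. Each of the two shadows changes the quadratic cost by at most $C\omega d$, and neither increases the total correlation. ∎

**Lemma 9.** *Consider instances (6) with $d\to\infty$, all constants being independent of $d$. Let $O:\mathbb R^d\to[-1,1]$ be $C/\sqrt d$-Lipschitz and odd under an orthogonal map that preserves every $\mu_i$. Put $\sigma=\operatorname{sign}O(Y)$.*

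*(a) If $\mathbb E_B|O(Y)|\ge3/4$ for all admissible $B$, then $\nu$ is $c$-split.*

*(b) Suppose also that $T>0$ and that the following holds for two distinct leaves $i$. There is a $C$-Lipschitz field $F_i:\mathbb R^d\to\mathsf L_i^\perp$, depending only on the $\mathsf L_i$-component, such that $|F_i|\le C\sqrt d$ and*

$$\mathbb E_B[\sigma\langle F_i(X_i),Y\rangle]\ge cd\quad\text{for all admissible }B. \tag{7}$$

*Then $N_{1/2}\ge c'\sqrt d$ for large $d$.*

*Proof.* For (a), the set $\{|O|<1/2\}$ cannot be admissible. By uniqueness, $\nu$ is invariant under the orthogonal map. So $\{O\ge1/2\}$ and $\{O\le-1/2\}$ have equal mass, and their distance is at least $\sqrt d/C$.

For (b), we first show that each of the two leaves almost determines $\sigma$. Put $m_i(x)=\mathbb E[\sigma\mid X_i=x]$ and $H=\langle F_i(X_i),Y\rangle$. By (3), $T\nabla m_i(x)=\mathrm{Cov}(\sigma,Y\mid X_i=x)$. Gaussian integration by parts on $\mathsf L_i^\perp$ gives

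$$\mathbb E[(1-\sigma m_i)\sigma H]=T\,\mathbb E\langle\nabla m_i,F_i\rangle=\frac T{\omega^2}\mathbb E[m_i\langle F_i,X_i\rangle]\le C\sqrt d. \tag{8}$$

By (3) and convexity of $u_i$, the law of $X_i$ given $Y$ is $\alpha$-strongly log-concave. Its Poincaré inequality shows that $\bar H=\mathbb E[H\mid Y]$ satisfies $\mathbb E|H-\bar H|\le C\sqrt d$. By (7), the set where $\sigma\bar H<cd$ is not admissible. Since $0\le1-\sigma m_i\le2$ and $\mathbb EH^2\le Cd^2$, the left side of (8) is at least $cd\,\mathbb E[1-\sigma m_i]-C\sqrt d$. With $f_i=\operatorname{sign}m_i$, we obtain

$$\mathbb P(f_i(X_i)\ne\sigma)\le\mathbb E[1-\sigma m_i]\le C/\sqrt d.$$

Call the two leaves $i$ and $j$, and start mIPF from $\pi^0\propto e^{f_i(x_i)-f_j(x_j)}\pi^\star$. The exponent is bounded and vanishes outside an event of probability $C/\sqrt d$. Hence $\mathcal E_0\le C/\sqrt d$.

Write $d\pi^n/d\pi^\star=\exp\sum_lf_l^n(x_l)$, with $f_i^0=f_i$. Pinsker's inequality and $\log t\le t-1$ give, for probability measures $P\ll Q$,

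$$\int\Big|\log\frac{dP}{dQ}\Big|\,dP\le\mathrm{KL}(P|Q)+\sqrt{2\,\mathrm{KL}(P|Q)}. \tag{9}$$

So step $n$ moves one potential by at most $\Delta_n+\sqrt{2\Delta_n}$ in $L^1(\mu_l)$, where $\Delta_n=\mathcal E_n-\mathcal E_{n+1}$.

Suppose $N=N_{1/2}$ is finite. Then $\mathcal E_{qNK}\le2^{-q}\mathcal E_0$. By Cauchy–Schwarz on blocks of $NK$ steps, the total movement is at most $\mathcal E_0+5\sqrt{KN\mathcal E_0}$. The functions $f_l^n$ thus converge in $L^1$, and by (9) their limits sum to zero $\pi^\star$-almost surely. Since $\pi^\star$ is equivalent to a product measure, each limit is constant.

For large $d$, however, $f_i$ takes each of the values $\pm1$ with probability at least $1/4$. Its $L^1$ distance to the constants is then at least $1/2$. Therefore $\frac12\le\mathcal E_0+5\sqrt{KN\mathcal E_0}$, which proves (b). ∎

Both examples use 3-regular expander graphs on $n$ vertices, with edge set $\mathsf E$ [13]. We need only the following property. For every $s\in\{\pm1\}^n$, its majority sign $\sigma_0$ satisfies

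$$\#\{v:s_v\ne\sigma_0\}\le C\,\#\{vv'\in\mathsf E:s_v\ne s_{v'}\}. \tag{10}$$

### C.2 Proof of Theorem 4

We plant a configuration with two phases and show each leaf a noisy projection whose law is the same in both. Fix an integer $\ell\ge2$ with $1-1/\ell>\alpha T$. We then choose, in this order, $\delta$ small, $M$ large and $\omega$ small, and we take $K=\ell M$. Constants depend only on $\ell,\alpha,T$ unless stated otherwise.

**Step 1: the marginals.** The coordinates of $\mathbb R^d$ are indexed by pairs $(j,v)$ and $(j,e)$, with $1\le j\le\ell$, $v$ a vertex and $e\in\mathsf E$. Thus $d=5\ell n/2$. Let $(S_{j,v})$ be uniform signs, conditioned on $\prod_jS_{j,v}$ being the same for all $v$. Put $S_{j,vv'}=S_{j,v}S_{j,v'}$. Then $S$ satisfies the *checks*

$$S_{j,v}S_{j,v'}S_{j,vv'}=1,\qquad\prod_jS_{j,e}=1. \tag{11}$$

There are $M$ leaves of each type $j$. For such a leaf, $\mathsf L_i$ is spanned by all coordinates except the vertex coordinates $(j,v)$, and we say that the leaf *sees* the coordinates of $\mathsf L_i$. A coordinate $u$ is seen by a fraction $\theta_u\in\{1-1/\ell,1\}$ of the leaves.

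Let $Q_i(\cdot|y)$ be the product of the laws $\mathrm N(y_u/\theta_u,T/\theta_u)$ over the seen coordinates. At $y=\delta S$, each factor has density

$$\varphi_u(x)\big(1+S_u\tanh(\delta x/T)\big),\qquad \varphi_u(x)\propto e^{-\theta_ux^2/2T}\cosh(\delta x/T).$$

Replace the hyperbolic tangent by $\phi(x)=\chi_0(\sqrt\delta x)\tanh(\delta x/T)$, where $\chi_0$ is a smooth even compactly supported cutoff equal to $1$ on $[-1,1]$. Since $\phi$ is odd, each factor remains a probability density. Given $S$, draw the $\tilde X_i$ independently from these modified products, and let $\tilde\mu_i$ be the law of $\tilde X_i$. The modification affects only $|x|>\delta^{-1/2}$, so

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde X_i|S)\,\big|\,Q_i(\cdot|\delta S)\big)\le d\,e^{-c/\delta}. \tag{12}$$

We check log-concavity. The density of $\tilde\mu_i$ is $\Xi(x)\prod_u\varphi_u(x_u)$, where $\Xi(x)=\mathbb E\prod_u(1+S_u\phi(x_u))$. The seen vertex signs are independent. Each seen $S_u$ is a product of at most $2\ell$ of them, and each of them occurs in at most seven such products.

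Since $\|\phi\|_\infty=O(\sqrt\delta)$, the law of these signs tilted by $\prod_u(1+S_u\phi(x_u))$ has Dobrushin influence sums at most $1/2$, uniformly in $x$. Under this condition, the variance of any function is at most twice the sum of its expected single-site conditional variances [18]. The tilted covariance matrix of the seen $S_u$ is therefore bounded by $CI$.

Since $\phi'$ and $\phi''$ are $O(\delta)$, differentiating twice gives $\|\nabla^2\log\Xi\|\le C\delta$. So the potential of $\tilde\mu_i$ has Hessian $\operatorname{diag}(\theta_u)/T+O(\delta)$. The measures (6) thus belong to $\mathcal C_d(\alpha,\omega^{-2})$.

**Step 2: the leaves are nearly Gaussian observations of $Y$.** Fix an admissible $B$, work under the conditioned law, and let $X'$ be as in Lemma 8. Define

$$\mathcal G(Y,X')=\sum_i\Big(\tfrac12\mathbb E_B|X_i'-Y|^2+T\,\mathrm I(X_i';Y)\Big),\qquad D_i=\mathbb E_B\,\mathrm{KL}\big(\mathrm{Law}(X_i'|Y)\,\big|\,Q_i(\cdot|Y)\big).$$

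Expand the Gaussian densities and use that $K\theta_u$ leaves see coordinate $u$. This shows that $\mathcal G-T\sum_iD_i$ depends only on the marginals $\tilde\mu_i$.

By (3), the $X_i'$ are independent given $Y$. Hence

$$\mathcal G(Y,X')-\mathcal F(X')=\tfrac K2\mathbb E_B|Y-\bar X'|^2+T\,\mathrm I(X';Y). \tag{13}$$

Comparing the law of $Y$ given $X$ with $\mathrm N(0,TI)$ yields

$$\mathrm I(X';Y)\le\mathrm I(X;Y)\le\omega^2d+\tfrac d2\log K+\mathbb E_B|Y|^2/2T.$$

Once $\omega$ is small in terms of $K$, Lemma 8 bounds (13) by $Cd\log K$. Identity (13) for the planted pair gives $\mathcal F(\tilde X)\le\mathcal G(\delta S,\tilde X)$. Together with Lemma 8 and (12), these bounds give

$$\sum_iD_i\le Kd\,e^{-c/\delta}+Cd\log K.$$

Leaves of one type are exchangeable, so they have equal $D_i$. For $M$ large in terms of $\delta$, we get $D_i\le Cd\,e^{-c/\delta}$ for every $i$. By the Gaussian Talagrand inequality, there is $X_i^\circ$ with conditional law $Q_i(\cdot|Y)$ such that

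$$\mathbb E_B|X_i'-X_i^\circ|^2\le Cd\,e^{-c/\delta}. \tag{14}$$

By (12), the same holds for the planted pair $(\delta S,\tilde X_i)$.

**Step 3: deconvolution.** Let $q$ be a fixed trigonometric polynomial in a tuple of distinct seen coordinates. Gaussian convolution multiplies each Fourier mode by a nonzero constant. So there is a trigonometric polynomial $\hat q$, independent of $\delta$, with $\mathbb E[\hat q(X_i^\circ)\mid Y]=q(Y)$.

Average over a family of such tuples, indexed by the vertices or the edges, in which each coordinate occurs at most three times. Since $X_i'$ and $\tilde X_i$ have the same law, (14) gives

$$\operatorname{avg}\mathbb E_B\,q(Y)=\operatorname{avg}\mathbb E\,q(\delta S)+O(e^{-c/\delta}). \tag{15}$$

By Cauchy–Schwarz, the same holds for $q(y)=y_u^2$.

Put $t_u=\sin Y_u/\sin\delta$ and $S'_u=\operatorname{sign}t_u$. Below, $o(1)$ refers to $\delta\to0$, uniformly in $n$ and $B$. The error in (15) is smaller than any power of $\delta$, so we obtain three facts.

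- Over any such family, the average of $\mathbb E_B((\prod t_u)^2-1)^2$ is $o(1)$. Hence so is the average of $\mathbb E_B(\prod t_u-\prod S'_u)^2$.
- Each family of checks (11) is seen by some leaf, and over it the average of $\mathbb E_B(\prod t_u-1)^2$ is $o(1)$. So $S'$ violates $o(n)$ checks in expectation.
- The average of $\mathbb E_B(Y_u^2-\sin^2Y_u)$ is $O(\delta^4)$. Since $(y-\sin y)^2\le2(y^2-\sin^2y)$, the first fact then gives $\mathbb E_B|Y/\delta-S'|^2=o(n)$.

If $\prod_jS'_{j,v}$ differs at the two ends of an edge, then a check on that edge is violated. By (10), there is a random sign $\sigma_0$ equal to $\prod_jS'_{j,v}$ at all but $o(n)$ vertices, in expectation.

**Step 4: conclusion.** Let $\operatorname{cl}$ denote projection onto $[-1,1]$, and set

$$O(y)=\frac1n\sum_v\prod_j\operatorname{cl}(y_{j,v}/\delta).$$

This function is $C_\delta/\sqrt d$-Lipschitz. It is odd under reflection of all vertex coordinates $(1,v)$, which preserves every $\mu_i$. Step 3 gives $\mathbb E_B|O(Y)-\sigma_0|=o(1)$, so Lemma 9(a) applies.

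For two leaves of type 1, let $F_i$ have $(1,v)$-component $\hat q(x_{2,v},\dots,x_{\ell,v})$, where $q$ is the product of the sines. Its other components are zero. By Step 3,

$$\mathbb E_B[\sigma\langle F_i(X_i^\circ),Y\rangle]=(\sin\delta)^{\ell-1}\,\mathbb E_B\Big[\sigma\sum_vY_{1,v}\prod_{j\ge2}t_{j,v}\Big]=(1+o(1))\,\delta^\ell n.$$

By (14) and Lemma 8, replacing $X_i^\circ$ by $X_i$ changes this by at most $(Ce^{-c/\delta}+C_K\omega)d$. So (7) holds, and Lemma 9(b) applies. ∎

### C.3 Proof of Theorem 5

Here two pairs of leaves each produce a nonlinear feature of a Gaussian vector through their optimal map. The cost rewards equality of the two features, which determines the relative signs of the vectors only up to a global flip.

By scaling, it suffices to treat $\alpha=1/8$. We choose small parameters $\tau,\eta,\omega$, in this order, and take $T_0=\omega^2$.

**Step 1: a nonlinear optimal map.** Let $\chi$ be smooth, odd, nondecreasing and $2/\tau$-Lipschitz, and equal to the sign function outside $[-\tau,\tau]$. Let $\zeta$ be smooth and compactly supported, with $\zeta'=1$ on $[-1/\tau,1/\tau]$. For $\xi=(g,w)\in\mathbb R^n\times\mathbb R^{\mathsf E}$, set

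$$\psi(\xi)=\sum_{e=vv'\in\mathsf E}\zeta(w_e)\chi(g_v)\chi(g_{v'}),\qquad\Psi(\xi)=\tfrac12|\xi|^2+\eta\psi(\xi).$$

Each term involves three coordinates, and each coordinate occurs in at most three terms. For $\eta$ small in terms of $\tau$, the matrix $P=\nabla^2\Psi$ lies between $I/2$ and $2I$. Its inverse has $\ell^1$ operator norm at most $2$, and $\eta\|\nabla\psi\|_{\ell^\infty}\le\tau^2$.

Let $\gamma$ be the standard Gaussian law and $\gamma'=(\nabla\Psi)_\#\gamma$. We claim that the potential of $\gamma'$ has Hessian $I+O_\tau(\eta)$, uniformly in $n$. At $y=\nabla\Psi(\xi)$, this potential is, up to a constant, $|y|^2/2+\Theta(\xi)$, where

$$\Theta=-\eta\langle\xi,\nabla\psi\rangle-\tfrac{\eta^2}2|\nabla\psi|^2+\log\det P.$$

For a vector $z$, locality gives $\|\nabla^3\psi[z]\|_{\mathrm{HS}}\le C_\tau|z|$. It also bounds the entrywise $\ell^1$ norms of $\nabla^3\psi[z,z]$ and $\nabla^4\psi[z,z]$ by $C_\tau|z|^2$. Since $\chi'$ and $\zeta$ have compact support, the first two terms of $\Theta$ are sums of local functions with derivatives $O_\tau(\eta)$. For the third term,

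$$\partial_z^2\log\det P=\eta\operatorname{tr}(P^{-1}\nabla^4\psi[z,z])-\eta^2\operatorname{tr}\big((P^{-1}\nabla^3\psi[z])^2\big).$$

Hence $\|\nabla\Theta\|_{\ell^\infty}+\|\nabla^2\Theta\|\le C_\tau\eta$. Finally, the second derivative of $y\mapsto\xi(y)$ in direction $z$ is $-\eta P^{-1}\nabla^3\psi[P^{-1}z,P^{-1}z]$, whose $\ell^1$ norm is at most $C_\tau\eta|z|^2$. The chain rule proves the claim.

**Step 2: the marginals.** Take $\xi_1,\xi_3\sim\gamma$ and $\xi_2,\xi_4\sim\gamma'$, and write $D\xi=(g,\sqrt3w)$. In dimension $d=13n/2$, let $\tilde\mu_1,\dots,\tilde\mu_4$ be the laws of

$$(D\xi_1,0,-w_1),\qquad(D\xi_2,0,w_2),\qquad(0,D\xi_3,-w_3),\qquad(0,D\xi_4,w_4).$$

For $i>4$, let $\tilde\mu_i$ be the point mass at zero. The four embeddings have singular values $1$ and $2$, so the measures (6) belong to $\mathcal C_d(1/8,\omega^{-2})$.

Put $z=\xi_2-\xi_1$ and $z'=\xi_4-\xi_3$, with $w$-components $z_w$ and $z'_w$. By the parallelogram identity, up to terms fixed by the marginals,
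$$K\,\mathbb E\sum_i|X_i-\bar X|^2=\mathbb E\big[|z|^2+|z'|^2+|z_w-z'_w|^2\big].$$
Again up to such terms, this equals

$$\mathcal D=\mathbb E\big[2\Delta(\xi_1,\xi_2)+2\Delta(\xi_3,\xi_4)+|z_w-z'_w|^2\big],$$

where $\Delta(\xi,\xi')=\Psi(\xi)+\Psi^*(\xi')-\langle\xi,\xi'\rangle$. The Hessian bounds on $\Psi$ give

$$\tfrac14|\xi'-\nabla\Psi(\xi)|^2\le\Delta(\xi,\xi')\le|\xi'-\nabla\Psi(\xi)|^2.$$

As a competitor, form $\sqrt{1-T}\,\Gamma_0+\sqrt T\,\Gamma_i$ from independent standard Gaussian vectors, and apply $\nabla\Psi$ for $i=2,4$. This coupling has $\mathcal D\le CTd$. For $T>0$, its total correlation is at most $Cd\log(1/T)$.

Since $T\le\omega^2$, Lemma 8 gives $\mathcal D\le C\omega d$ for the shadow $X'$ associated with any admissible $B$. From now on, $\xi_1,\dots,\xi_4$ are the variables of this shadow, and $o(1)$ refers to $\omega\to0$, uniformly in $n$, $T$ and $B$. We have obtained

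$$\mathbb E_B\big[|z-\eta\nabla\psi(\xi_1)|^2+|z'-\eta\nabla\psi(\xi_3)|^2+|\nabla_w\psi(\xi_1)-\nabla_w\psi(\xi_3)|^2\big]=o(n). \tag{16}$$

**Step 3: conclusion.** Constants now depend only on $K$. Let $s=\operatorname{sign}g_1$ and $s'=\operatorname{sign}g_3$. For each edge $e=vv'$, outside an event of probability $C\tau$, we have
$$\partial_{w_e}\psi(\xi_1)=s_vs_{v'},\qquad \partial_{w_e}\psi(\xi_3)=s'_vs'_{v'}.$$
By (16) and (10), for small $\omega$ there is a random sign $\sigma_0$ such that

$$\mathbb E_B\,\#\{v:s_vs'_v\ne\sigma_0\}\le C\tau n.$$

Let $y$ and $y'$ be the $g$-coordinates of the first and second blocks of $KY/2$. By Lemma 8, they are within $o(\sqrt n)$ in $L^2$ of $(g_1+g_2)/2$ and $(g_3+g_4)/2$. Then (16) and $\eta\|\nabla\psi\|_{\ell^\infty}\le\tau^2$ give

$$\mathbb E_B\big[|y-g_1|^2+|y'-g_3|^2\big]\le C\tau^4n.$$

Set $O(Y)=\frac1n\sum_v\chi(y_v)\chi(y'_v)$. This function is $C_\tau/\sqrt d$-Lipschitz. It is odd under reflection of the first $g$-block, which preserves every $\mu_i$ because $\psi$ is even in $g$. The last two displays give $\mathbb E_B|O(Y)-\sigma_0|\le C\sqrt\tau$. Lemma 9(a) therefore applies, including at $T=0$.

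For $T>0$, define $F_1(x)$ by applying $\chi$ to the first $g$-block of $x$ and placing the result in the second $g$-block. Define $F_3$ symmetrically. These fields have the form required in Lemma 9(b). By Cauchy–Schwarz,

$$\tfrac K2\,\mathbb E_B[\sigma\langle F_1(X_1),Y\rangle]\ge\mathbb E_B\sum_v\sigma s_vs'_v|g_{3,v}|-C\sqrt\tau\,n\ge\big(\sqrt{2/\pi}-C\tau^{1/4}\big)n,$$

and likewise for leaf 3. So (7) holds for small $\tau$, with constants uniform in $T\in(0,T_0]$. Lemma 9(b) completes the proof. ∎
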